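# A Short Proof that a Generalized Eigenvalue Problem Solves Cubic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lieder showed that, in exact arithmetic, a global minimizer of the cubic regularization problem can be recovered from any real eigenvector for the largest real eigenvalue of a certain matrix pencil. We give a short, self-contained proof for every real symmetric Hessian, every gradient and every positive regularization parameter. The pencil reduces to a symmetric matrix of half its size, which is positive semidefinite at the largest real eigenvalue. Completing one square then justifies both the generic and the hard case of the algorithm. The existence of a minimizer and the necessity of the global optimality conditions, on which the original proof rests, are not used. They follow as corollaries.

**Key words:** Cubic Regularization, Generalized Eigenvalue Problem, Hard Case

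## 1 Introduction

Given $g\in\mathbb R^n$, $H=H^T\in\mathbb R^{n\times n}$ and $\sigma>0$, we study the problem

$$\underset{s\in\mathbb R^n}{\text{minimize}}\quad m(s):=g^Ts+\tfrac12 s^THs+\tfrac{\sigma}{3}\|s\|^3, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. It defines the step in the regularized Newton methods of Griewank [6], Nesterov and Polyak [9], and Cartis, Gould and Toint [4]. By Theorem 3.1 of [4], its global minimizers are the points $s_*$ with

$$(H+\sigma\|s_*\|I)s_*=-g \tag{2}$$

and

$$H+\sigma\|s_*\|I\succeq0. \tag{3}$$

Following the work of Adachi, Iwata, Nakatsukasa and Takeda [1] on trust regions, Lieder [8] showed how to obtain such a point from a single eigenpair of a pencil of order $2(n+1)$. His proof starts from a global minimizer and uses both directions of the characterization (2), (3). It turns critical points into eigenvectors in two cases and analyzes eigenvectors in two further cases. It then identifies the largest real eigenvalue by contradiction and returns to the minimizer to settle the hard case. Wang, Song and Xia [10] derived the identification of the eigenvalue again, from a determinant formula and a monotonicity property of critical values. They also use (2), (3) and Lieder's lemma on critical points.

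Here we start from the eigenvalue instead. Eliminating two blocks of the eigenvector leaves a symmetric matrix $N(\lambda)$ of order $n+1$. The largest real eigenvalue of the pencil is the last point at which $N(\lambda)$ fails to be positive definite, and this one fact supplies everything the algorithm needs. The proof uses only the intermediate value theorem and elementary properties of symmetric matrices. It needs no minimizer in advance, no secular equation and no determinant formula. The only case distinction is the branch in the algorithm itself.

Several ingredients are known. Quadratic eigenvalue problems for minimization on a sphere were used by Gander, Golub and von Matt [5], and Zhou, Bai and Li [11] justified that reduction by a case analysis of the secular function. Jia, Liang, Shen and Zhang [7] transformed (1) itself into a quadratic eigenvalue problem, so we claim no novelty for passing to one. The full text of [7] was not available to us, and our comparison of proofs does not cover it. Following the smallest eigenvalue of a symmetric matrix function is a standard device. Our completed square is the argument behind Albert's criterion for semidefinite block matrices [2], and identity (10) appears in Carmon and Duchi [3]. Our contribution is to derive Lieder's theorem from the semidefiniteness of $N$. No cited result is used in the proofs.

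Section 2 recalls the algorithm and states the theorem, section 3 proves it, section 4 draws two consequences and section 5 concludes.

## 2 Generalized Eigenvalue Problem

Write $H_\lambda:=H+\lambda I$. The pencil of [8] is

$$M(\lambda):=\begin{pmatrix}0&0&-\lambda&-g^T\\ 0&\sigma I&0&-H_\lambda\\ -\lambda&0&\sigma&0\\ -g&-H_\lambda&0&0\end{pmatrix}. \tag{4}$$

A number $\lambda\in\mathbb C$ is an eigenvalue of $M$ if $M(\lambda)v=0$ for some $v\ne0$, and $v$ is then an eigenvector. We partition $v=(v_1,v_2,v_3,v_4)$ into scalars $v_1,v_3$ and $n$-vectors $v_2,v_4$. The superscript $+$ denotes the Moore–Penrose inverse.

### 2.1 Basic Algorithm

The following is Algorithm A2 of [8].

---

**Algorithm A** (Lieder)

1. **Input:** $g\in\mathbb R^n$, $H=H^T\in\mathbb R^{n\times n}$, $\sigma>0$.
2. **Compute** the largest real eigenvalue $\lambda_*$ of $M$ and a real eigenvector $v$ for it.
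3. **If $v_1\neq0$ (Generic Case):** $s_*:=v_2/v_1$.
4. **If $v_1=0$ (Hard Case):** with $d:=-(H+\lambda_*I)^+g$,
$$s_*:=d+\frac{v_4}{\|v_4\|}\sqrt{(\lambda_*/\sigma)^2-\|d\|^2}.$$
5. **Output:** $s_*$.

---

Theorem 2.1 of [8] asserts that this algorithm is well defined. Written out in full, it says the following.

**Theorem 2.1** (Lieder)**.** *Let $g\in\mathbb R^n$, $H=H^T\in\mathbb R^{n\times n}$ and $\sigma>0$. Then $M$ has a largest real eigenvalue $\lambda_*$, and $\lambda_*\ge0$. For every real eigenvector $v$ belonging to $\lambda_*$, the formulas in Algorithm A define a real vector $s_*$ in exact arithmetic, and $s_*$ is a global minimizer of (1).*

In particular, $g$ may vanish, $H$ may be singular or indefinite, and $\lambda_*$ may have any multiplicity.

## 3 Correspondence

The second and third block rows of $M(\lambda)v=0$ express $v_2$ and $v_3$ through $v_4$ and $v_1$. We substitute them into the first and fourth rows and multiply these by $-\sigma$. This shows that $M(\lambda)v=0$ is equivalent to

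$$\sigma v_2=H_\lambda v_4,\qquad \sigma v_3=\lambda v_1,\qquad N(\lambda)\begin{pmatrix}v_1\\ v_4\end{pmatrix}=0, \tag{5}$$

where

$$N(\lambda):=\begin{pmatrix}\lambda^2&\sigma g^T\\ \sigma g&H_\lambda^2\end{pmatrix}. \tag{6}$$

Thus $\lambda$ is an eigenvalue of $M$ exactly when $N(\lambda)$ is singular, and every eigenvector has $(v_1,v_4)\ne0$.

### 3.1 Locating the Largest Real Eigenvalue

**Lemma 3.1.** *The pencil $M$ has a largest real eigenvalue $\lambda_*$. It satisfies $\lambda_*\ge0$ and $H+\lambda_*I\succeq0$. Moreover, $N(\lambda)\succeq0$ for all $\lambda\ge\lambda_*$.*

*Proof.* For real $\lambda$, let $\varphi(\lambda)$ be the smallest eigenvalue of the symmetric matrix $N(\lambda)$. The function $\varphi$ is continuous, and it is positive for large $\lambda$ because $N(\lambda)/\lambda^2\to I$. At $\lambda_0:=\max\{0,-\lambda_{\min}(H)\}$ one of the two diagonal blocks in (6) is singular, so $\varphi(\lambda_0)\le0$. Hence $\varphi$ has a largest zero $\lambda_*\ge\lambda_0$ and is positive to the right of it. So $N(\lambda_*)$ is singular and positive semidefinite, while $N(\lambda)\succ0$ for $\lambda>\lambda_*$. ∎

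### 3.2 Completing the Square

**Lemma 3.2.** *For every real eigenvector $v$ belonging to $\lambda_*$, Algorithm A defines a real vector $s_*$ with*

$$(H+\lambda_*I)s_*=-g\qquad\text{and}\qquad\sigma\|s_*\|=\lambda_*. \tag{7}$$

*Proof.* Put $B:=H+\lambda_*I$ and $d:=-B^+g\in\operatorname{range}B$. By Lemma 3.1, the quadratic form of $N(\lambda_*)$,

$$q(t,u)=\lambda_*^2t^2+2\sigma t\,g^Tu+\|Bu\|^2\qquad(t\in\mathbb R,\ u\in\mathbb R^n),$$

is nonnegative. On the subspace $\ker B$ we have $q(1,u)=\lambda_*^2+2\sigma g^Tu$, which forces $g\perp\ker B$. Therefore $g\in\operatorname{range}B$ and $Bd=-g$, and we can write

$$q(t,u)=\|Bu-\sigma t\,d\|^2+\big(\lambda_*^2-\sigma^2\|d\|^2\big)t^2. \tag{8}$$

Taking $t=1$ and any $u$ with $Bu=\sigma d$ gives $\sigma\|d\|\le\lambda_*$. So both summands in (8) are nonnegative. Since $q(v_1,v_4)=0$ by (5), both vanish at $(v_1,v_4)$:

$$\sigma v_2=Bv_4=\sigma v_1d,\qquad \big(\lambda_*^2-\sigma^2\|d\|^2\big)v_1^2=0. \tag{9}$$

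**Case $v_1\ne0$:** By (9), $s_*=v_2/v_1=d$ and $\sigma\|d\|=\lambda_*$. This is (7).

**Case $v_1=0$:** Here $v_4\neq0$, and the radicand in step 4 is nonnegative because $\sigma\|d\|\le\lambda_*$. By (9), $Bv_4=0$, so $v_4$ is orthogonal to $d\in\operatorname{range}B$. Hence $Bs_*=Bd=-g$ and $\|s_*\|^2=\|d\|^2+(\lambda_*/\sigma)^2-\|d\|^2$. This is (7) again. ∎

### 3.3 Certifying Global Optimality

By Lemmas 3.1 and 3.2, the output $s_*$ satisfies (2) and (3). It remains to check that any point $s_*$ with these two properties is a global minimizer.

Put $r:=\|s_*\|$ and $B:=H+\sigma rI\succeq0$. Substituting $g=-Bs_*$ and $H=B-\sigma rI$ in (1) gives

$$m(s)=\tfrac12s^TBs-s_*^TBs+\tfrac{\sigma}{6}\big(2\|s\|^3-3r\|s\|^2\big).$$

Subtracting the value at $s=s_*$, we obtain for every $s\in\mathbb R^n$

$$m(s)-m(s_*)=\tfrac12(s-s_*)^TB(s-s_*)+\tfrac{\sigma}{6}\big(\|s\|-r\big)^2\big(2\|s\|+r\big)\ \ge\ 0. \tag{10}$$

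This completes the proof of Theorem 2.1. ∎

## 4 Consequences

Neither statement below is needed for Theorem 2.1. Both are known, and we include them because they now follow in a few lines. The assumptions on $g$, $H$ and $\sigma$ remain those of Theorem 2.1.

### 4.1 Recovering the Optimality Conditions

The first statement combines Theorem 3.1 of [4] with Corollary 3.2 of [8].

**Corollary 4.1.** *Problem (1) has a global minimizer. A point is a global minimizer if and only if it satisfies (2) and (3), and every such point has norm $\lambda_*/\sigma$.*

*Proof.* Existence and sufficiency were shown in section 3. Let $s_*$ be an output of Algorithm A and let $s$ be any global minimizer. Both terms on the right of (10) must vanish. So $\|s\|=\|s_*\|=\lambda_*/\sigma$ and, since $B\succeq0$, $Bs=Bs_*=-g$. As $B=H+\sigma\|s\|I$, the point $s$ satisfies (2) and (3). ∎

### 4.2 The Largest Real Eigenvalue is Rightmost

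The second statement allows an eigensolver to search for the eigenvalue of largest real part. It is derived from the secular equation in section 4.1 of [8].

**Corollary 4.2.** *Every eigenvalue $\lambda\ne\lambda_*$ of $M$ satisfies $\operatorname{Re}\lambda<\lambda_*$.*

*Proof.* For real eigenvalues this is the definition of $\lambda_*$. Suppose that $N(a+ib)w=0$ for real numbers $a\ge\lambda_*$, $b\ne0$ and some $0\ne w=(t,u)\in\mathbb C\times\mathbb C^n$. Put

$$D:=\begin{pmatrix}a&0\\0&H_a\end{pmatrix},\qquad G:=\sigma\begin{pmatrix}0&g^T\\ g&0\end{pmatrix},$$

so that $N(a+ib)=(D+ibI)^2+G$. By Lemma 3.1, $D\succeq0$ and $N(a)=D^2+G\succeq0$.

The imaginary part of $\bar w^TN(a+ib)w=0$ is $2b\,\bar w^TDw$. Hence $Dw=0$, and therefore $Gw=b^2w$. The vector $z:=(-t,u)$ then satisfies $Dz=0$ and $Gz=-b^2z$. Thus $N(a)z=-b^2z$, which contradicts $N(a)\succeq0$. ∎

## 5 Conclusion

The correctness of Lieder's algorithm in exact arithmetic comes down to the semidefiniteness of the matrix (6) at the largest real eigenvalue. Its diagonal blocks give $\lambda_*\ge0$ and $H+\lambda_*I\succeq0$. The completed square (8) gives the norm bound for the hard case and the form of every eigenvector, and identity (10) certifies the output.
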